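\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\begin{document}
\title{Bracketing molecular transition rates via restrained simulations in collective variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transition rates of molecular systems are often computed from a diffusion model in a few collective variables (CVs). For reversible dynamics the usual model errs on the high side, by a factor that the computation does not reveal. We prove a bound in the opposite direction. The dynamics is confined to a window in CV space by a Metropolis test that reverses the velocities on rejection, and the summed autocorrelation of the restraining force serves as the friction tensor of a reduced model. The rate of this model, between reactant and product sets shrunk by the window radius, never exceeds the true rate. This holds for Markov chains with generalized detailed balance, including Langevin dynamics at any friction, and for CVs of any quality. The restrained correlations must be summable and nondegenerate, but no separation of time scales is needed. If momenta relax, further correlation functions of the same runs give an explicit upper bound on the rate of the chain. If the windows also satisfy a Poincar\'e inequality, we bound the error of the reduced committor. The two rate bounds meet in the diffusive limit on a torus, provided the steps and the homogenization correctors are bounded and the windows mix diffusively. All bounds are in terms of exact ensemble averages.
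\end{abstract}

\section{Introduction}

A conformational change of a biomolecule may occur once in billions of molecular dynamics (MD) steps, so its rate can seldom be found by counting. Transition path theory (TPT)~\cite{EVE} expresses the rate through the committor, the solution of a boundary value problem on phase space. To make this problem tractable, one chooses a few collective variables (CVs) and models their motion as a reversible diffusion. The free energy and the diffusion tensor of the model are obtained from biased or restrained simulations~\cite{string}.

Evans, Cameron and Tiwary~\cite{ECT} developed a meshless solver, {\tt tm-mmap}, for such models. The discretization error of its isotropic version is analyzed in Ref.~\cite{SEC}. For alanine dipeptide they found the rate $6.3\cdot10^{-6}$\,ps$^{-1}$ with two dihedral angles and $2.0\cdot10^{-6}$\,ps$^{-1}$ with four. A long unbiased trajectory gave $1.4\cdot10^{-6}$\,ps$^{-1}$. The two-angle result agreed with a finite element solution to about five percent, so the dominant error lay in the model. Their criterion for good CVs involves the unknown phase space committor. This raises the question studied here: \emph{can local restrained simulations alone guarantee an interval that contains the true rate?}

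Upper bounds are well developed. Transition state theory provides one~\cite{VET}. For reversible dynamics, projection onto CVs can only increase the rate~\cite{ZHS,ZS}, and every trial committor gives an upper bound~\cite{Roux,PLC}. Lower bounds are harder. The Thomson principle and its nonreversible extensions~\cite{BdH,LMS} ask for a divergence-free flow on the full state space. Error estimates for effective dynamics~\cite{LL} involve logarithmic Sobolev constants on the level sets of the CVs, as do recent guarantees for equilibrium averages in umbrella sampling~\cite{LSW}.

In another line of work, a position-dependent friction is extracted from time correlations in restrained simulations~\cite{SBB,WR,Hummer}. The integrated force autocorrelation is also the metric of thermodynamic geometry~\cite{SC}, which for overdamped dynamics is a Wasserstein metric~\cite{ZD}. Its use in rate calculations is justified by separation of time scales~\cite{BS}.

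In this work we show that a suitably measured friction gives a rigorous bound without that separation. Let $p(x)$ be the equilibrium weight of a window centered at $x$, and let $\zeta(x)$ be the summed force autocorrelation in it. Our main result is
\begin{equation}\label{eq:intro}
\nu_{AB}\ \ge\ \inf_f\int p\,\nabla f^\top\zeta^{-1}\nabla f\,dx .
\end{equation}
Here $\nu_{AB}$ is the rate of the full system, and $f$ equals $0$ and $1$ at the centers of windows contained in $A$ and in $B$, respectively. The right-hand side is a committor problem of the kind that {\tt tm-mmap} solves. The inequality requires generalized detailed balance and summable, nondegenerate correlations. It contains no constant depending on the potential, the temperature or the number of atoms. The restraint must act by reversing velocities: with ordinary restraining forces, the inequality is false for Langevin dynamics at low friction.

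We complement \eqref{eq:intro} with an upper bound from the same runs, valid when momenta relax. We prove that the two bounds meet in a diffusive limit under homogenization hypotheses. When the windows satisfy a Poincar\'e inequality, we also bound the CV criterion of Ref.~\cite{ECT}.

Several ingredients are borrowed. For reversible diffusions, the mechanism behind \eqref{eq:intro} is a Cauchy--Schwarz inequality, in the spirit of Rayleigh's bound on the resistance of a tube~\cite{Rayleigh} and of two-scale functional inequalities~\cite{GOVW}. Velocity reversal on rejection is due to Horowitz~\cite{Horowitz} and is used at cell walls in milestoning~\cite{VEV}. The self-adjointness hidden in generalized detailed balance was exploited by Andrieu and Livingstone~\cite{AL} to compare asymptotic variances. Correctors are standard in homogenization~\cite{BLP}. To our knowledge, the bounds themselves are new. The main difficulty is that inertia makes the relevant quadratic form indefinite, so Cauchy--Schwarz is unavailable. The rejected moves supply exactly the term that compensates for this.

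Section~\ref{sec:back} fixes the setting, and Section~\ref{sec:method} gives the construction and the results. Two examples follow in Section~\ref{sec:ex}. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss limitations and summarize. The proofs are in the appendices.

\section{Background}\label{sec:back}

\subsection{Microscopic dynamics and collective variables}

Let $P$ be a Markov kernel on a standard Borel phase space with a probability measure $\mu$. Let $R$ be a measurable involution preserving $\mu$. Throughout, $Z\sim\mu$ and $Z'\sim P(Z,\cdot)$, and $\E$ is the expectation over this pair.

\begin{assumption}[Generalized detailed balance]\label{A1}
The pairs $(Z,Z')$ and $(RZ',RZ)$ have the same law.
\end{assumption}

In particular, $\mu$ is invariant. The main example is the Langevin dynamics
\begin{equation}\label{eq:lang}
dy=v\,dt,\qquad dv=-(m^{-1}\nabla V(y)+\gamma v)\,dt+\sqrt{2\gamma(m\beta)^{-1}}\,dW
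\end{equation}
with a smooth confining potential, observed at intervals $\Delta t$. There $\mu$ is the Gibbs measure and $R(y,v)=(y,-v)$. Reversible chains are the case $R=\mathrm{id}$.

A function $g$ has even and odd parts $g^\pm=(g\pm g\circ R)/2$. Under $\E$ we abbreviate
\[
g=g(Z),\qquad g'=g(Z'),\qquad \hat g=g(RZ),\qquad \delta g=g'-\hat g .
\]
The symmetry of Assumption~\ref{A1} exchanges $\hat g$ and $g'$, and so changes the sign of $\delta g$.

The CVs are any measurable map $\theta$ with $\theta\circ R=\theta$ into a flat space $\Omega=\mathbb T^{d_1}\times\R^{d-d_1}$. We write $|\delta\theta|$ for the distance between $\theta(Z)$ and $\theta(Z')$.

\subsection{Transition path theory}

Let $A,B\subset\Omega$ be disjoint closed sets. We use the same letters for their preimages under $\theta$, and suppose that the stationary chain reaches $A\cup B$ almost surely. The committor $q(z)$ is the probability of reaching $B$ before $A$ from $z$. It equals $0$ on $A$ and $1$ on $B$, and $(I-P)q=0$ elsewhere. The mean number of transitions per step is $\nu_{AB}=\E[1_A(Z)q(Z')]$.

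The function $(I-P)q$ has mean zero and is supported on $A\cup B$. Hence, for every bounded $f$ equal to $0$ on $A$ and $1$ on $B$,
\begin{equation}\label{eq:rate}
\nu_{AB}=\E[f\,(I-P)q]=\tfrac12\E(q'-q)^2 .
\end{equation}
The last expression is the case $f=q$. Observing a process at intervals $\Delta t$ can only miss transitions. A lower bound on $\nu_{AB}/\Delta t$ is therefore also a lower bound on the continuous-time rate.

\section{Proposed Methodology}\label{sec:method}

\subsection{Restraining by velocity reversal}

Fix a window $w=b^2$ with $\int w=1$, where $b\ge0$ is a $C^1$ function supported in the closed ball of radius $r$. We take $r$ smaller than a quarter of every period of $\Omega$. Set
\[
k_x(z)=w(\theta(z)-x),\qquad p(x)=\E k_x,\qquad \mu_x=k_x\mu/p(x).
\]
The center $x$ always ranges over the open set $\{p>0\}$. Averages in equilibrium under $\mu_x$ are written $\E_x$. The function
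\[
s_x=\nabla_x\log\big(k_x/p(x)\big)
\]
is $\beta$ times the fluctuating force that the umbrella potential $-\beta^{-1}\log k_x$ exerts on its center. It has mean zero, and it lies in $L^2(\mu_x)$ because $|\nabla w|^2=4w|\nabla b|^2$.

\medskip
\noindent\textbf{Algorithm 1} (one restrained step from $z$).
\begin{enumerate}
\item If $z\in A\cup B$, replace $z$ by $Rz$ with probability $1/2$.
\item Draw $z'\sim P(z,\cdot)$. Move to $z'$ with probability $\min\{1,k_x(z')/k_x(z)\}$. Otherwise move to $Rz$.
\item Repeat step 1 at the new state.
\end{enumerate}

Let $G$ be the kernel of step 1 and $P_x$ that of step 2. The restrained chain $(Z_t)$ has kernel $K_x=GP_xG$ and preserves $\mu_x$ (Appendix~\ref{app:lower}). Steps 1 and 3 matter only in windows that meet $A\cup B$.

\begin{assumption}\label{A2}
For almost every $x$, the components of $s_x$ are linearly independent in $L^2(\mu_x)$, and $\sum_{t\ge0}\|K_x^ts_x\|_{L^2(\mu_x)}<\infty$.
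\end{assumption}

No bound on this sum is required. We define the friction and diffusion tensors by
\begin{equation}\label{eq:zeta}
C_x(t)=\E_x[s_x(Z_0)s_x(Z_t)^\top],\qquad \zeta(x)=\sum_{t\ge0}C_x(t),\qquad D(x)=\zeta(x)^{-1}.
\end{equation}
Appendix~\ref{app:lower} shows that $\zeta$ is symmetric positive definite. The reduced model has the Dirichlet form
\[
\cD(f)=\int p\,\nabla f^\top D\,\nabla f\,dx .
\]
In the notation of Ref.~\cite{ECT}, its target measure is $p$ and its diffusion matrix is $M=\beta D/\Delta t$.

\subsection{A lower bound on the rate}

Let $A_r$ be the set of points whose closed $r$-ball lies in $A$, and define $B_r$ likewise. Put
\[
\nu_-=\inf\{\cD(f):\ f\in C^1\text{ bounded},\ f=0\text{ on }A_r,\ f=1\text{ on }B_r\}.
\]
Let $Q(x)=\E_xq$. This is the mean of the histogram that a committor analysis in window $x$ would produce.

\begin{theorem}\label{T1}
Under Assumptions~\ref{A1} and~\ref{A2}, for almost every $x$,
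\begin{equation}\label{eq:local}
p\,\nabla Q^\top D\,\nabla Q\ \le\ \tfrac12\E[k_x\,(q'-q)^2].
\end{equation}
Consequently $\nu_-\le\cD(Q)\le\nu_{AB}$.
\end{theorem}

Poor CVs can make $\nu_-$ small, but they cannot make it exceed the true rate. For fixed reactant and product states, one may therefore maximize $\nu_-$ over windows and over CVs that resolve these states.

\subsection{An upper bound from the same simulations}

\begin{assumption}[Relaxation of momenta]\label{A3}
There is $\tau<\infty$ such that $\E g^2\le\tau\,\E[g\,(I-P)g]$ for every odd $g\in L^2(\mu)$.
\end{assumption}

For reversible chains $\tau=0$. For \eqref{eq:lang} one can take $\tau=3/2+3/(\gamma\Delta t)$, whatever the potential (Lemma~\ref{L:lang}).

Within a window we regard $\theta-x$ as a vector in $\R^d$, and write $\tilde\theta$ for this vector minus its mean. Define the \emph{memory matrix}
\begin{equation}\label{eq:N}
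N(x)=\E_x[\tilde\theta\tilde\theta^\top]-D\Gamma-\Gamma^\top D+D\Big(\sum_{t\ge0}(t+1)C_x(t)\Big)D,
\end{equation}
where $\Gamma=\sum_{t\ge0}\E_x[s_x(Z_t)\tilde\theta(Z_0)^\top]$. It depends only on two-time statistics of the recorded CVs. For a trial function $f$ on $\Omega$, we measure memory, curvature and step size by
\begin{align*}
e_{\rm mem}^2&=\int p\,\nabla f^\top(N+4\tau D)\nabla f\,dx,\\
e_{\rm curv}^2&=\int p\,\Var_x\big(f(\theta)-\nabla f(x)\cdot(\theta-x)\big)\,dx,\\
e_{\rm step}^2&=\tfrac14\E\big(f(\theta')-f(\theta)\big)^2 .
\end{align*}
The matrix $N+4\tau D$ is positive semidefinite by \eqref{eq:psi} below. Let $\sigma$ be the width of the window, defined by $\sigma^{-2}=4\max_{|\xi|=1}\int(\xi\cdot\nabla b)^2$.

\begin{theorem}\label{T2}
Let Assumptions~\ref{A1}--\ref{A3} hold. Let $f\in C^1(\Omega)$ be bounded, equal to $0$ within distance $2r$ of $A$, and equal to $1$ within distance $2r$ of $B$. Let $\ell>0$ satisfy
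\begin{equation}\label{eq:ell}
\E\big[|\delta\theta|^2\,1_{\{|\delta\theta|>\ell\}}\big]\le\ell^2\cD(f).
\end{equation}
Then
\begin{equation}\label{eq:bracket}
\nu_-\ \le\ \nu_{AB}\ \le\ \nu_+(f):=\Big(\sqrt{\cD(f)}+\sqrt{3+4\tau}\;\frac{\ell}{\sigma}\,(e_{\rm mem}+e_{\rm curv}+e_{\rm step})\Big)^2 .
\end{equation}
\end{theorem}

Condition \eqref{eq:ell} holds if no step is longer than $\ell$. For steps with Gaussian tails, $\ell$ need only grow like $\sqrt{\log(1/\cD(f))}$. Like $\cD(f)$, the three errors are equilibrium averages of derivatives or increments of $f$, so no inverse power of the small weight $p$ appears. The natural choice of $f$ is a smoothed committor of the reduced model.

\subsection{The error of the reduced committor}

We say that the windows have \emph{Poincar\'e constant} $T$ if
\[
\Var_x(g)\le T\,\E_x[g\,(I-P_x)g]
\]
for all $x$ and all even $g\in L^2(\mu_x)$. Let $\lambda$ be the infimum of $\cD(g)/\int pg^2$ over nonzero bounded $C^1$ functions vanishing on $A_r\cup B_r$. The backward committor is $1-q\circ R$. Thus $\rho_{AB}=\E[q(1-\hat q)]$ is the probability of being reactive, and $t_{AB}=\rho_{AB}/\nu_{AB}$ is the mean duration of a reactive trajectory.

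\begin{corollary}\label{C}
In the setting of Theorem~\ref{T2}, let the windows have Poincar\'e constant $T$, and let $\lambda,\nu_-,\rho_{AB}>0$. Put $\bar f=(w*f)\circ\theta$ and $\Lambda=T+\tau+4\lambda^{-1}(\nu_+(f)/\nu_--1)$. Then
\[
\E(q-\bar f)^2\le\Lambda\,\nu_{AB},\qquad
\frac{\E\big[|q-\bar f|\,q(1-\hat q)\big]}{\rho_{AB}}\le\sqrt{\frac{\Lambda}{t_{AB}}}.
\]
\end{corollary}

The second quantity is the normalized CV criterion of Ref.~\cite{ECT}, evaluated at $\bar f$. It is small when $T+\tau\ll t_{AB}$ and the relative width of the bracket is small compared with $\lambda t_{AB}$.

\subsection{When the bracket closes}

We now let $\Omega=\mathbb T^d$ and consider a sequence of systems whose CVs become diffusive. The phase spaces may vary. We use the window $w(u)=r^{-d}c_d^4(1-|u|^2/r^2)_+^4$, where $c_d$ is a normalizing constant. Fix a number $C_0$ and a Lipschitz field $M_*$ of symmetric positive definite matrices.

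\begin{assumption}[Diffusive CVs]\label{A4}
\leavevmode
\begin{itemize}
\item[(a)] Almost surely $|\delta\theta|\le\ell$, and $\tau\le C_0$.
\item[(b)] There are a vector function $c$ and a matrix function $J$ on phase space, with $|c|\le C_0\ell$ and $|J|\le C_0\ell^2$, such that $\Theta=\theta+c$ satisfies
\[
\big|\E[\Theta'-\Theta\mid Z]\big|\le C_0\ell^2,\qquad
\big|\tfrac12\E[\delta\Theta\,\delta\theta^\top\mid Z]-\ell^2M_*(\theta)-(I-P)J\big|\le C_0\ell^3 .
\]
\item[(c)] The windows have Poincar\'e constant $C_0r^2/\ell^2$, and $0<\mu(|\theta-x|\le2r)\le C_0r^dp(x)$ for all $x\in\Omega$.
\end{itemize}
\end{assumption}

Part (b) concerns only the unrestrained dynamics. It asks for bounded solutions of two cell problems, and it allows inertia, roughness and hidden fast variables. Part (c) says that the windows equilibrate on the diffusive time scale.

\begin{theorem}\label{T3}
Let Assumptions~\ref{A1}--\ref{A4} hold, and put $\varepsilon=r+\ell/r$. There are $C,\varepsilon_0>0$, depending only on $\Omega$, $C_0$ and $M_*$, such that for $\varepsilon\le\varepsilon_0$ and almost every $x$ farther than $r$ from $A\cup B$,
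\begin{equation}\label{eq:DN}
|\ell^{-2}D(x)-M_*(x)|\le C\varepsilon,\qquad |N(x)|\le C\varepsilon^2r^2 .
\end{equation}
Suppose further that $A$ and $B$ are closures of fixed smooth domains, that $\varepsilon\to0$, and that $p$ converges uniformly to a positive function $\rho_*$. Then $\nu_-/\ell^2$, $\nu_{AB}/\ell^2$ and $\inf_f\nu_+(f)/\ell^2$ all converge to
\[
\nu_*=\min\Big\{\int\rho_*\nabla f^\top M_*\nabla f\,dx:\ f\in H^1(\Omega),\ f|_A=0,\ f|_B=1\Big\}.
\]
\end{theorem}

\section{Examples}\label{sec:ex}

\subsection{A rough landscape with inertia}

Let $\theta=j\ell$ range over a lattice on the circle, let $v=\pm1$, and let $\mu$ be uniform. Give the edges transmission probabilities $t_j\in(0,1)$ that repeat with a fixed period, with $t_j$ belonging to the edge $\{j,j+1\}$. With probability $1/2$ the state does not change. Otherwise the particle crosses the edge ahead with its transmission probability, and reverses $v$ if it fails. Assumption~\ref{A1} holds with $R(j,v)=(j,-v)$. For $\ell\ll r$, the restrained chains are finite, irreducible and aperiodic, and $s_x\ne0$, which gives Assumption~\ref{A2}. The reversals give $\tau\le1/\min_j(1-t_j)$.

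Let $\varrho$ be the mean of $(1-t_j)/t_j$ and put $\kappa=\ell/(2\varrho)$. Define $\Theta(j,v)=h_j+\kappa v$, where $h_0=0$ and $h_{j+1}-h_j=2\kappa(1-t_j)/t_j$. Then $\Theta-\theta$ is periodic and of order $\ell$. Substitution gives
\[
\E[\Theta'-\Theta\mid Z]=0,\qquad \tfrac12\E[\delta\Theta\,\delta\theta\mid Z]=\ell^2/(4\varrho).
\]
So Assumption~\ref{A4}(b) holds with $J=0$ and $M_*=1/(4\varrho)$.

For (c), let a window contain $n$ sites with weights $k_j$, the largest being at $j_0$. The weights are unimodal, so Cauchy--Schwarz along the path from $j_0$ to $j$ gives
\[
\sum_jk_j(g_j-g_{j_0})^2\le n^2\sum_j\min(k_j,k_{j+1})(g_{j+1}-g_j)^2 .
\]
This is the required Poincar\'e inequality. Also $p$ tends uniformly to a constant.

Theorem~\ref{T3} therefore applies, and \emph{the constant $1$ in Theorem~\ref{T1} cannot be improved}. The one-step diffusivity $\frac12\E|\delta\theta|^2$ equals $\ell^2\bar t/4$, where $\bar t$ is the mean of the $t_j$. It differs from the correct value by the factor $\bar t\varrho$, which can be any positive number.

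\subsection{Why restraining forces do not suffice}

Take \eqref{eq:lang} on a circle with $V=0$ and $m=1$. Confine the particle to an arc by adding a potential $U(y-x)$, so that $s_x=\beta U'$. Then
\[
d(v+\gamma y)=-U'\,dt+\sqrt{2\gamma/\beta}\,dW .
\]
Since $v+\gamma y$ is stationary, the variance of $\int_0^ts_x$ grows like $2\beta\gamma t$. The measured friction is thus $\beta\gamma$, and the reduced rate diverges as $\gamma\to0$. The true rate is at most the equilibrium flux out of $A$, which does not depend on $\gamma$. Hence Theorem~\ref{T1} fails for this way of restraining.

\section{Discussion}\label{sec:disc}

The bracket \eqref{eq:bracket} uses the free energy and correlation functions of local runs, none of which has to contain a transition. The lower bound needs no quantitative knowledge of the dynamics. The upper bound needs $\tau$ and $\ell$, and it can be loose when the thermostat is weak. It bounds the rate of the process observed at intervals $\Delta t$, whereas the lower bound also applies in continuous time.

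The theorems concern exact averages and exact reduced energies. We have not estimated sampling or discretization errors, and we report no simulations. In particular, a finite run that misses a slow hidden variable may underestimate $\zeta$, and the resulting number need not be a lower bound. Theorem~\ref{T3} assumes bounded steps, so it does not directly cover Gaussian velocities. The other results have no such restriction.

\section{Conclusion}\label{sec:concl}

For dynamics with generalized detailed balance and summable, nondegenerate restrained correlations, we have obtained:
\begin{itemize}
\item a reduced diffusion model whose rate is a lower bound on the true rate, whatever the quality of the CVs (Theorem~\ref{T1});
\item an upper bound from the same simulations when momenta relax (Theorem~\ref{T2}), and a committor error bound when the windows also mix (Corollary~\ref{C});
\item convergence of both bounds to the true rate under Assumption~\ref{A4} (Theorem~\ref{T3}).
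\end{itemize}

\appendix

\section{Proof of Theorem~\ref{T1}}\label{app:lower}

Fix $x$ and write $k=k_x$ and $s=s_x$. For $f,g\in L^2(\mu_x)$ define
\[
\cB_x(f,g)=\E[k\,\hat f\,(I-P_x)g],\qquad \cE_x(g)=\E[k\,g\,(I-P_x)g]=\cB_x(g\circ R,g).
\]
We drop the subscript for the unrestrained chain, which is the case $k\equiv1$.

\begin{lemma}\label{L:forms}
The kernel $P_x$ preserves $\mu_x$, and
\begin{align}
\cB_x(f,g)&=\E[k\,\hat f\,(I-P)g]+\E[(k-k')_+\,\hat f\,\delta g]\qquad(g\text{ bounded}),\label{eq:B1}\\
\cB_x(f,g)&=\tfrac12\E[(k\wedge k')\,\delta f\,\delta g]-2\E[k\,f^-g^-],\label{eq:B2}\\
\cE_x(g)&=\tfrac12\E[(k\wedge k')(g'-g)^2]+2\E[(k-k')_+(g^-)^2].\label{eq:B3}
\end{align}
In particular, $\cB_x$ is symmetric, $\cB_x(g^\pm,g^\pm)=\pm\cE_x(g^\pm)$, and $\cE_x(g)=\cE_x(g^+)+\cE_x(g^-)$.
\end{lemma}

\begin{proof}
The function $k(I-P_x)g$ is the conditional expectation, given $Z$, of
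\[
kg-(k\wedge k')g'-(k-k')_+\hat g=k(g-g')+(k-k')_+\delta g=2kg^--(k\wedge k')\,\delta g .
\]
The middle expression gives \eqref{eq:B1}. For the last one, $R$-invariance of $k\mu$ gives $\E[k\hat fg^-]=-\E[kf^-g^-]$. Assumption~\ref{A1} gives $-\E[(k\wedge k')\hat f\delta g]=\E[(k\wedge k')f'\delta g]$, and averaging the two sides proves \eqref{eq:B2}. Taking $f=1$ shows that $\mu_x$ is invariant. Hence $\cE_x(g)/p$ is half the mean square increment of $g$ in one step of $P_x$. A rejected move changes $g$ by $-2g^-$, which gives \eqref{eq:B3}. Finally, expand $\cE_x(g)=\cB_x(g^+-g^-,g^++g^-)$ using symmetry.
\end{proof}

The operator $G$ is the orthogonal projection of $L^2(\mu_x)$ onto
\[
H=\{g:\ g^-=0\text{ on }A\cup B\},
\]
and it commutes with $R$. The space $H$ contains $q$ and all even functions. Put $\varphi=\sum_{t\ge0}K_x^ts$. Its components lie in $H$ and have mean zero, and $(I-K_x)\varphi=s$. Since $s$ is even, we obtain
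\begin{equation}\label{eq:poisson}
\cB_x(g,\varphi)=p\,\E_x[gs]\quad(g\in H),\qquad
\cB_x(\xi\cdot\varphi,\xi\cdot\varphi)=\cE_x(\xi\cdot\varphi)=p\,\xi^\top\zeta\xi\quad(\xi\in\R^d).
\end{equation}
Also $p\,\zeta_{ij}=\cB_x(\varphi_j,\varphi_i)$, so $\zeta$ is symmetric and positive semidefinite. If $\xi^\top\zeta\xi=0$, then $\xi\cdot\varphi$ is invariant under $P_x$ and $G$. Then $\xi\cdot s=0$, and so $\xi=0$. Thus $\zeta$ is positive definite.

\begin{proof}[Proof of Theorem~\ref{T1}]
We first show that for every odd $g\in H$,
\begin{equation}\label{eq:key}
\cB_x(q+g,q+g)\le\tfrac12\E[k(q'-q)^2].
\end{equation}
Such a $g$ vanishes on $A\cup B$, so $g\,(I-P)q=0$. By \eqref{eq:B1} and \eqref{eq:B3},
\[
2\cB_x(g,q)+\cB_x(g,g)\le\E\big[(k-k')_+(-2g\,\delta q-2g^2)\big]\le\tfrac12\E[(k-k')_+(\delta q)^2].
\]
Add $\cB_x(q,q)$, written as in \eqref{eq:B2}. Since $k\wedge k'+(k-k')_+=k$, we get
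\[
\cB_x(q+g,q+g)\le\tfrac12\E[k(\delta q)^2]-2\E[k(q^-)^2].
\]
Now $\delta q=(q'-q)+2q^-$. The cross term $\E[kq^-(q'-q)]$ vanishes because $q^-(I-P)q=0$. This proves \eqref{eq:key}.

Differentiation under the expectation shows that $Q$ is $C^1$, with $\nabla Q=\E_x[qs]$. Fix $\xi\in\R^d$, and put $u=\xi\cdot\varphi$ and $g=(u-q)^-$. Then $g$ is an odd element of $H$, and $q+g-u$ is even. By Lemma~\ref{L:forms} and \eqref{eq:poisson},
\[
0\le\cB_x(q+g-u,q+g-u)=\cB_x(q+g,q+g)-2p\,\xi\cdot\nabla Q+p\,\xi^\top\zeta\xi .
\]
Choosing $\xi=D\nabla Q$ and using \eqref{eq:key} gives \eqref{eq:local}.

Integrate \eqref{eq:local} in $x$. Since $\int k_x\,dx=1$ almost surely, \eqref{eq:rate} gives $\cD(Q)\le\nu_{AB}$. Finally, $Q=0$ on $A_r$ and $Q=1$ on $B_r$, so $\nu_-\le\cD(Q)$.
\end{proof}

\section{Proofs of Theorem~\ref{T2} and Corollary~\ref{C}}

\begin{lemma}\label{L:lang}
The dynamics \eqref{eq:lang} satisfies Assumption~\ref{A3} with $\tau=3/2+3/(\gamma\Delta t)$.
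\end{lemma}

\begin{proof}
Let $g$ be odd with norm $1$ in $L^2(\mu)$, and let $g_t$ be its image under the Langevin semigroup. Put $n(t)=\|g_t\|^2$ and $\alpha(t)=\int gg_t\,d\mu$. The adjoint semigroup is the conjugate by $R$, so
\[
\alpha(2t)=\|g_t^-\|^2-\|g_t^+\|^2\le n(t).
\]
Let $y=1-n(\Delta t/2)$. The standard dissipation inequality and the Gaussian Poincar\'e inequality in $v$ give
\[
y\ge\frac{2\gamma}{\beta}\int_0^{\Delta t/2}\|m^{-1/2}\nabla_vg_t\|^2dt
\ge2\gamma\int_0^{\Delta t/2}\|g_t^-\|^2dt=\gamma\int_0^{\Delta t/2}\big(n(t)+\alpha(2t)\big)dt .
\]
On this interval $n\ge1-y$. By Bochner's theorem, the autocorrelation $\alpha$ is a mixture of cosines, so its mean over $[0,\Delta t]$ is at least $\min_u(\sin u)/u\ge-1/3$. Therefore $y\ge\frac12\gamma\Delta t\,(\frac23-y)$, which says $y\ge1/\tau$. We conclude with $\cE(g)=1-\alpha(\Delta t)\ge y$.
\end{proof}

\begin{lemma}\label{L:odd}
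Under Assumptions~\ref{A1} and~\ref{A3}, $\E[k(g^-)^2]\le2\tau\,\cE_x(g)$ for all $g\in L^2(\mu_x)$. Moreover $\E(q^-)^2\le\tau\nu_{AB}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{L:forms} we may take $g$ odd. Considering the cases $k\ge k'$ and $k<k'$ gives
\[
(\sqrt{k'}g'-\sqrt kg)^2\le2(k\wedge k')(g'-g)^2+2(k-k')_+g^2+2(k'-k)_+g'^2 .
\]
The last two terms have equal means by Assumption~\ref{A1}. Thus $\cE(\sqrt kg)\le2\cE_x(g)$ by \eqref{eq:B3}, and we apply Assumption~\ref{A3} to $\sqrt kg$. The second claim follows from $\cE(q^-)\le\cE(q)=\nu_{AB}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Write $\nu=\nu_{AB}$, and write $f$ also for $f\circ\theta$. We may assume that $\cD(f)<\nu$ and $\nu_+(f)<\infty$.

\emph{Step 1: an identity for the rate.} Let
\[
\chi_x=f-\E_xf-\nabla f(x)^\top D\varphi .
\]
If $x$ is within distance $r$ of $A\cup B$, then $f$ is constant on the window and $\chi_x=0$ there. Otherwise $k(I-P)q=0$. In both cases \eqref{eq:B1} gives $\cB_x(\chi_x,q)=\E[(k-k')_+\hat\chi_x\delta q]$. On the other hand, \eqref{eq:B2} and \eqref{eq:poisson} give
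\[
\cB_x(\chi_x,q)=\tfrac12\E[(k\wedge k')\delta f\,\delta q]-p\,\nabla f^\top D\nabla Q .
\]
Equate the two expressions, substitute $k\wedge k'=k-(k-k')_+$, and integrate in $x$. Since $\frac12\E[\delta f\delta q]=\cB(f,q)=\nu$ by \eqref{eq:rate}, we find
\begin{equation}\label{eq:identity}
\nu=\int p\,\nabla f^\top D\nabla Q\,dx+\E\Big[\delta q\int(k_x-k_x')_+\big(\hat\chi_x+\tfrac12\delta f\big)dx\Big].
\end{equation}
The estimates below show that both terms converge absolutely. By Theorem~\ref{T1}, the first is at most $\sqrt{\cD(f)\nu}$.

\emph{Step 2: the remainder.} We have $(k-k')_+\le2\sqrt k\,|\sqrt k-\sqrt{k'}|$. By the definition of $\sigma$,
\[
4\int\big(\sqrt{k_x}-\sqrt{k_x'}\big)^2dx\le|\delta\theta|^2/\sigma^2 .
\]
Apply Cauchy--Schwarz in $x$ and under $\E$, and then the triangle inequality. The second term of \eqref{eq:identity} is at most
\begin{equation}\label{eq:rem}
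\sigma^{-1}\big(\E[|\delta\theta|^2(\delta q)^2]\big)^{1/2}\Big[\Big(\int p\,\E_x\chi_x^2\,dx\Big)^{1/2}+e_{\rm step}\Big].
\end{equation}
As in Appendix~\ref{app:lower}, $\E(\delta q)^2=2\nu+4\E(q^-)^2$, and this is at most $(2+4\tau)\nu$ by Lemma~\ref{L:odd}. Since $|\delta q|\le1$, condition \eqref{eq:ell} and $\cD(f)<\nu$ give
\[
\E[|\delta\theta|^2(\delta q)^2]\le(3+4\tau)\ell^2\nu .
\]

\emph{Step 3: the size of $\chi_x$.} Put $\psi=\tilde\theta-D\varphi$. The symmetry of $\cB_x$ implies that the adjoint of $K_x$ is its conjugate by $R$. Hence
\[
\E_x\big[\big((K_x^ts)\circ R\big)(K_x^{t'}s)^\top\big]=C_x(t+t').
\]
Summing over $t,t'\ge0$ gives $\E_x[\hat\varphi\varphi^\top]=\sum_t(t+1)C_x(t)$, and the series converges absolutely by Assumption~\ref{A2}. Also $\E_x[\hat\varphi\tilde\theta^\top]=\E_x[\varphi\tilde\theta^\top]=\Gamma$. Therefore $N=\E_x[\hat\psi\psi^\top]$. By Lemma~\ref{L:odd} and \eqref{eq:poisson},
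\begin{equation}\label{eq:psi}
\E_x(\xi\cdot\psi)^2=\xi^\top N\xi+2\E_x(\xi^\top D\varphi^-)^2\le\xi^\top(N+4\tau D)\xi .
\end{equation}
Now $\chi_x$ is the sum of $\nabla f(x)\cdot\psi$ and the centered version of $f(\theta)-\nabla f(x)\cdot(\theta-x)$. So $(\int p\,\E_x\chi_x^2\,dx)^{1/2}\le e_{\rm mem}+e_{\rm curv}$. Insert these bounds into \eqref{eq:rem} and \eqref{eq:identity}, and divide by $\sqrt\nu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C}]
Taking $g=-q^-$ in \eqref{eq:key} and integrating gives $\int\cE_x(q^+)dx\le\nu_{AB}$. With Lemma~\ref{L:odd},
\[
\int p\Var_x(q)\,dx=\int p\Var_x(q^+)\,dx+\E(q^-)^2\le(T+\tau)\nu_{AB}.
\]
The function $(f+Q)/2$ is admissible for $\nu_-$, so
\[
\cD(f-Q)=2\cD(f)+2\cD(Q)-4\cD\big(\tfrac{f+Q}2\big)\le4(\nu_+(f)-\nu_-).
\]
Since $\bar f=\int k_xf(x)\,dx$, Jensen's inequality gives
\[
\E(q-\bar f)^2\le\int p\,\big[\Var_x(q)+(Q-f)^2\big]dx\le(T+\tau)\nu_{AB}+4\lambda^{-1}(\nu_+(f)-\nu_-).
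\]
This is at most $\Lambda\nu_{AB}$ because $\nu_-\le\nu_{AB}$. The second claim follows from Cauchy--Schwarz and $0\le q(1-\hat q)\le1$.
\end{proof}

\section{Proof of Theorem~\ref{T3}}

Constants depend only on $\Omega$, $C_0$ and $M_*$. Put $\eta=\ell/r$, and take $\varepsilon$ so small that $\ell\le r\le1$. Fix $x$ and write $k=r^{-d}a^4$, where
\[
a=c_d(1-|\theta-x|^2/r^2)_+,\qquad \omega=-2c_d(\theta-x)/r^2 .
\]
Inside the window, $\omega$ is the gradient of $a$ with respect to $\theta$.

Every integrand below vanishes unless $\theta$ or $\theta'$ lies in the window, and then both lie within $2r$ of $x$. There we read $\Theta$ as the vector $\theta-x+c$. Set $\langle Y\rangle=\E Y/(r^dp)$. By Assumption~\ref{A4}(c), $\langle|Y|\rangle\le C\langle Y^2\rangle^{1/2}$ for such integrands. In this region,
\begin{gather}
|\delta a|\le C\eta,\qquad|\omega|\le C/r,\qquad|\delta\omega|\le C\eta/r,\qquad|\delta\Theta|\le C\ell,\notag\\
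\big|(a^4-a'^4)_+-4a^3(a-a')_+\big|\le C\eta^2a^2,\qquad a\,|\delta a-\omega\cdot\delta\theta|\le C\eta^2 .\label{eq:taylor}
\end{gather}
The last bound is Taylor's formula if $a,a'>0$. If $a'=0$, both of its factors are $O(\eta)$.

\emph{Step 1: norm estimates.} Let $\|g\|^2=\E_xg^2=\langle a^4g^2\rangle$ and $[g]^2=\cE_x(g)/p$. For $g$ of mean zero, the Poincar\'e inequality, Lemma~\ref{L:odd} and \eqref{eq:B3} give
\begin{equation}\label{eq:norms}
\eta\|g\|+\|g^-\|+\langle(a\wedge a')^4(\delta g)^2\rangle^{1/2}\le C[g].
\end{equation}
By \eqref{eq:B2}, it follows that $|\cB_x(f,g)|\le Cp[f][g]$ for all $f$ and $g$. Put $h=4a^3g$. Then
\[
|\delta h|\le C(a\wedge a')^2|\delta g|+C\eta\,(a^2|\hat g|+a'^2|g'|),
\]
and so
\begin{equation}\label{eq:h}
\eta\langle h^2\rangle^{1/2}+\langle(h^-)^2\rangle^{1/2}+\langle(\delta h)^2\rangle^{1/2}\le C[g].
\end{equation}

Next, $\|s\|^2\le16\langle a^2|\omega|^2\rangle\le C/r^2$. For a unit vector $\xi$,
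\[
\xi^\top\zeta\xi=[\xi\cdot\varphi]^2=\E_x[(\xi\cdot s)(\xi\cdot\varphi)]\le C\ell^{-1}[\xi\cdot\varphi].
\]
Hence, whether or not the window meets $A\cup B$,
\begin{equation}\label{eq:coerc}
D\ge C^{-1}\ell^2I .
\end{equation}

\emph{Step 2: $\Theta$ nearly solves the restrained Poisson equation.} We claim that for all $g\in L^2(\mu_x)$,
\begin{equation}\label{eq:claim}
\big|p^{-1}\cB_x(g,\Theta)-\ell^2M_*(x)\E_x[gs]\big|\le C\ell\varepsilon[g].
\end{equation}
Adding a constant to $g$ changes neither side, so let $g$ have mean zero. Write $\simeq$ for equality up to $O(\ell\varepsilon[g])$.

Use \eqref{eq:B1}. After division by $p$, its first term is $O(\ell^2\|g\|)$ by Assumption~\ref{A4}(b), and $\ell^2\|g\|\le C\ell r[g]$. The errors from \eqref{eq:taylor} contribute $O(\eta^2\ell\|g\|)\simeq0$. Thus
\[
p^{-1}\cB_x(g,\Theta)\simeq\langle\hat h\,(a-a')_+\delta\Theta\rangle
=\tfrac12\langle\hat h\,|\delta a|\,\delta\Theta\rangle-\tfrac12\langle\hat h\,\delta a\,\delta\Theta\rangle .
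\]
By Assumption~\ref{A1} and \eqref{eq:h},
\[
\langle\hat h|\delta a|\delta\Theta\rangle=-\tfrac12\langle\delta h\,|\delta a|\,\delta\Theta\rangle\simeq0 .
\]
In the remaining term, replace $\delta a$ by $\delta\theta^\top\omega$ using \eqref{eq:taylor}. Then condition on $Z$ and apply Assumption~\ref{A4}(b). The remainder there and the replacement of $M_*(\theta)$ by $M_*(x)$ together cost $O((\ell^3+\ell^2r)r^{-1}\|g\|)\simeq0$. We obtain
\[
p^{-1}\cB_x(g,\Theta)\simeq-\ell^2M_*(x)\langle\hat h\,\omega\rangle-\big\langle\hat h\,((I-P)J)\,\omega\big\rangle .
\]
Here $-\langle\hat h\omega\rangle=\E[g\nabla_xk]/p=\E_x[gs]$. For the last term, use \eqref{eq:B2} with $k\equiv1$, the identity $\delta(h\omega)=\omega'\delta h+\hat h\,\delta\omega$, and \eqref{eq:h}. Its size is at most
\[
C\ell^2\big(\langle|\delta(h\omega)|^2\rangle^{1/2}+\langle|h^-\omega|^2\rangle^{1/2}\big)\le C\ell^2r^{-1}[g]=C\ell\eta[g].
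\]
This proves \eqref{eq:claim}.

\emph{Step 3: proof of \eqref{eq:DN}.} Let $x$ be farther than $r$ from $A\cup B$, so that $H=L^2(\mu_x)$. Put
\[
u=\Theta-\E_x\Theta-\ell^2M_*(x)\varphi .
\]
By \eqref{eq:poisson} and \eqref{eq:claim}, $|\cB_x(g,u_i)|\le Cp\,\ell\varepsilon[g]$ for every $g$. Take $g=u_i\circ R$, for which $[g]=[u_i]$ and $\cB_x(g,u_i)=p[u_i]^2$. With \eqref{eq:norms} this gives
\[
[u_i]\le C\ell\varepsilon,\qquad\|u_i\|\le Cr\varepsilon .
\]
By \eqref{eq:B3}, $[\Theta_i]$ and $[c_i]$ are $O(\ell)$. Therefore
\[
\ell^4(M_*\zeta M_*)_{ij}=p^{-1}\cB_x(\Theta_j-u_j,\Theta_i-u_i)=p^{-1}\cB_x(\Theta_j,\Theta_i)+O(\ell^2\varepsilon).
\]
Split $\Theta_j=(\theta-x)_j+c_j$. By \eqref{eq:claim} and $|\E_x[c_js]|\le C\eta$, the part $c_j$ contributes $O(\ell^2\varepsilon)$. The other part is even. By \eqref{eq:B2} and Assumption~\ref{A4}(b), it contributes the $(i,j)$ entry of
\[
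\tfrac12\langle(a\wedge a')^4\delta\Theta\,\delta\theta^\top\rangle=\ell^2M_*(x)+\langle a^4(I-P)J\rangle+O(\ell^2\varepsilon).
\]
Finally, $\langle a^4(I-P)J\rangle=\frac12\langle\delta(a^4)\,\delta J\rangle=O(\eta\ell^2)$. Hence $\ell^2\zeta=M_*(x)^{-1}+O(\varepsilon)$, which gives the first bound in \eqref{eq:DN}.

The definition of $u$ gives $\|\varphi\|\le Cr/\ell^2$. So the function
\[
\psi=\tilde\theta-D\varphi=u-(c-\E_xc)+(\ell^2M_*(x)-D)\varphi
\]
has norm $O(r\varepsilon)$. The second bound follows from $N=\E_x[\hat\psi\psi^\top]$.

\emph{Step 4: the limit.} Let $f$ be smooth, equal to $0$ near $A$ and to $1$ near $B$. For small $r$ it is admissible in Theorem~\ref{T2}, and \eqref{eq:DN} holds on the support of $\nabla f$. The width $\sigma$ is a constant multiple of $r$. With constants depending on $f$,
\[
e_{\rm mem}=O(r\varepsilon),\qquad e_{\rm curv}=O(r^2),\qquad e_{\rm step}=O(\ell).
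\]
Thus $\sqrt{\nu_+(f)}=\sqrt{\cD(f)}+O(\ell\varepsilon)$, and $\nu_+(f)/\ell^2\to\int\rho_*\nabla f^\top M_*\nabla f$. Since $A$ and $B$ have smooth boundaries, such functions are $H^1$-dense among those admissible for $\nu_*$. Therefore
\[
\limsup\ \inf_f\nu_+(f)/\ell^2\le\nu_* .
\]

Conversely, pass to a subsequence along which $\nu_-/\ell^2$ tends to its lower limit, which is finite by \eqref{eq:bracket}. Take functions admissible for $\nu_-$ with energy at most $\nu_-+\varepsilon\ell^2$, and truncate them to $[0,1]$. By \eqref{eq:coerc} they are bounded in $H^1$. A further subsequence converges weakly in $H^1$ to some $f_\infty$, which equals $0$ on $A$ and $1$ on $B$ almost everywhere. On every compact set $S$ disjoint from $A\cup B$, the matrices $pD/\ell^2$ converge to $\rho_*M_*$ in $L^\infty$. Weak lower semicontinuity gives
\[
\liminf\nu_-/\ell^2\ge\int_S\rho_*\nabla f_\infty^\top M_*\nabla f_\infty\,dx .
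\]
Letting $S$ exhaust the complement of $A\cup B$ yields $\liminf\nu_-/\ell^2\ge\nu_*$. Together with \eqref{eq:bracket}, this completes the proof.\qed

\end{document}
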